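# Exact Tail Asymptotics for the Partial Busy Period of the M/G/N Queue under Cramér-Type and Regular-Variation Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact large-time asymptotics are derived for the partial busy period of the stable first-come first-served M/G/$N$ queue, for any fixed $N\ge2$. Suppose that the service-time distribution is spread out, and that its moment generating function is finite near the origin and diverges at its abscissa of convergence. The survival function is then asymptotic to a constant multiple of exactly one of $e^{-\alpha t}$, $t^{-1/2}e^{-\gamma t}$ and $t^{-3/2}e^{-\gamma t}$. Here $\gamma$ is the decay rate for one server of speed $N$, and $\alpha<\gamma$. The first form holds in light traffic and the third in heavy traffic. For gamma service times they are separated by a unique critical traffic intensity, whereas a three-server queue with two exponential customer classes can have at least three. For service-time tails that are regularly varying with index below $-1$, the asymptotic form is also found, and it changes when the offered load passes $N-1$.

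*MSC:* Primary 60K25; secondary 90B22, 60K05.

## 1. Introduction

A multi-server queue has two kinds of busy period (BP). The full BP lasts while every server is working, and the partial BP lasts until the system is empty. We study the survival function (SF) $\bar F(t)$ of the partial BP in the stable M/G/$N$ queue, for fixed $N\ge2$ and $t\to\infty$.

For one server the answer is classical. Light-tailed service times typically give $\bar F(t)\sim Ct^{-3/2}e^{-\gamma t}$; see Cox and Smith [9] and the extensions in [12, 19]. Regularly varying service times were treated by De Meyer and Teugels [11] and Zwart [26], and for networks of single servers by Foss, Miyazawa and Yuan [13]. Daley [10] treats the infinite-server queue.

For finitely many servers, the detailed theory concerns exponential service times. Karlin and McGregor [16] introduced a spectral method, and Zuk and Kirszenblat [25] obtained the distribution for every $N$. Their transform has a cut, together with poles that disappear above a critical traffic intensity. Van Doorn [23] found a related transition in the rate of convergence to stationarity.

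For general service times, Wiens [24] derived equations for the two-server transform, and Ghahramani [14] and Thorisson [22] gave conditions for finite moments. Stationary tails were studied by Sadowsky and Szpankowski [20] and Baccelli and Foss [2]. We know of no earlier exact tail asymptotics for the partial BP with general service times and $1<N<\infty$.

Our main result concerns a service time $S$ whose distribution $G$ satisfies the following condition.

**(A)** $G$ is spread out, meaning that some convolution power has an absolutely continuous component. The moment generating function (MGF) $M(x)\equiv Ee^{xS}$ has abscissa of convergence $\eta\in(0,\infty]$, and $M(x)\to\infty$ as $x\uparrow\eta$.

This covers all phase-type and gamma distributions, Weibull distributions of shape at least one, and all densities with bounded support. Under (A), Theorem 1 shows that exactly three behaviours are possible:

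$$
\bar F(t)\sim\begin{cases}Ce^{-\alpha t},\quad \alpha<\gamma,&\text{(pole)}\\ Ct^{-1/2}e^{-\gamma t},&\text{(threshold)}\\ Ct^{-3/2}e^{-\gamma t}.&\text{(cut)}\end{cases}\tag{1}
$$

The rate $\gamma$ is explicit, and a single integral decides among the cases. In the cut case we also obtain the exact order of convergence to stationarity from the empty state. Theorem 2 shows that all three cases occur, for every $N\ge2$ and every $G$ satisfying (A). It also shows that the pole can disappear and then return as the load increases.

When $\bar G\equiv1-G$ is regularly varying with index below $-1$, Theorem 3 gives

$$
\bar F(t)\sim p_0^{-1}\,\bar G\big(\min(1,N-\rho)\,t\big),\tag{2}
$$

where $\rho$ is the offered load and $p_0$ is the stationary probability of an empty system.

## 2. Motivation

The partial BP and the preceding idle period form the regeneration cycle of the queue. Zuk and Kirszenblat [25] needed its distribution to validate regenerative simulations of hospital emergency departments. Their analysis requires all patient classes to share one exponential treatment time.

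The M/G/$N$ model relaxes this requirement in two ways. Under first-come first-served (FCFS) order, classes with different treatment times are covered by taking $G$ to be a mixture. If the classes share a general $G$, then non-preemptive priorities that ignore service times leave the BP distribution unchanged.

It is not evident that the cut and poles should survive once the birth-death structure is lost. The reason they do is that a long BP can arise in two ways. The system can stay congested, in which case it processes work like one fast server. Alternatively, customers can keep overlapping while some servers are idle. The first mechanism produces the cut and the second the pole. Pinning models in statistical mechanics exhibit a similar competition [15]. The difficulty here is that the residual service times carry information from one congested period to the next.

Section 3 sets up a renewal equation and a change of measure. Section 4 proves a local limit theorem for the length and final state of a full BP. Section 5 combines these to obtain (1), and Section 6 locates the three cases. Section 7 proves (2), and Section 8 concludes. Standard first-passage estimates are derived in the Appendix.

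## 3. Renewal Approach

There are $N\ge2$ servers of unit speed, working in FCFS order. Arrivals are Poisson with rate $\lambda$, and $S>0$. We put $\rho\equiv\lambda ES$ and $r\equiv\rho/N$, and assume $r<1$ unless stated otherwise.

The state is the vector $W(t)$ of server workloads, arranged in increasing order. Positive components decrease at unit rate, and each arriving service time is added to the smallest component. For given arrival epochs, $W(t)$ is componentwise increasing in $W(0)$ and in the service times [17].

Write $|w|\equiv\sum_iw_i$ and $V(t)\equiv|W(t)|$. Let $X(t)$ be the work arriving in $(0,t]$ minus $Nt$, and let $I(t)$ be the cumulative idle time of all the servers. Then

$$
V(t)=V(0)+X(t)+I(t).\tag{3}
$$

Let $B\equiv\inf\{t\ge0:W(t)=0\}$. The notation $P_w$ indicates $W(0)=w$, while $P$ indicates $W(0)=(0,\dots,0,S)$. Thus $\bar F(t)=P(B>t)$. It is classical that $EB<\infty$ and $p_0=1/(1+\lambda EB)$ [1, Ch. XII].

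### 3.1. Emptiness Probability

Let $W^0$ be the system started empty and driven by the same arrivals, and put $p(t)\equiv P(W^0(t)=0)$. We have $W^0\le W$, with equality from time $B$ onwards. Hence

$$
f(t)\equiv\lambda P\big(B>t,\ W^0(t)=0\big)=\lambda\big[p(t)-P(W(t)=0)\big].\tag{4}
$$

Conditioning on the first arrival gives $p'=-f$ almost everywhere, so $\int_t^\infty f=p(t)-p_0$. By regeneration, the Laplace transform of $p$ is $[s+\lambda-\lambda Ee^{-sB}]^{-1}$. Comparing transforms gives, almost everywhere,

$$
\lambda\bar F=f+f*\lambda\bar F=\sum_{n\ge1}f^{*n}.\tag{5}
$$

This is an instance of the known duality for regenerative sets with a decreasing renewal density [4]. Define

$$
\Lambda(a)\equiv\int_0^\infty e^{at}f(t)\,dt,\qquad \alpha\equiv\sup\{a\ge0:Ee^{aB}<\infty\}.
$$

By (5), for $a>0$ we have $Ee^{aB}<\infty$ if and only if $\Lambda(a)<1$. By monotone convergence, $\Lambda(\alpha)\le1$.

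### 3.2. Change of Measure

Condition (A) is assumed from here to the end of Section 6. Define $\theta\in(0,\eta)$ and $\gamma>0$ by

$$
\lambda M'(\theta)=N,\qquad \gamma\equiv N\theta-\lambda(M(\theta)-1)=\max_x\,[Nx-\lambda(M(x)-1)].\tag{6}
$$

Under $P^*$, customers with service time in $dx$ arrive at rate $\lambda e^{\theta x}G(dx)$. The total arrival rate is $\lambda^*\equiv\lambda M(\theta)$, and $X$ has mean zero. The likelihood ratio up to time $t$ is $e^{\theta X(t)+\gamma t}$. By (3), for a stopping time $\sigma$ and a variable $Z\ge0$ determined at $\sigma$,

$$
E_w[e^{\gamma\sigma}Z;\sigma<\infty]=E_w^*\big[e^{\theta(|w|+I(\sigma)-V(\sigma))}Z;\sigma<\infty\big].\tag{7}
$$

Let $T_x\equiv\inf\{t\ge0:X(t)=-x\}$. This is the BP of one server of speed $N$ with initial work $x$. Put $c_0\equiv(2\pi\lambda M''(\theta))^{-1/2}$. The Appendix shows that

$$
t^{3/2}P^*(t<T_x\le t+\Delta)\to c_0x\Delta,\tag{8}
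$$
$$
P^*(t\le T_x\le t+1)\le C(1+x)(1+t)^{-3/2},\tag{9}
$$
$$
P^*(T_x>t,\ x+X(t)\le v)\le C\,P^*\big(t<T_x\le t+(1+v)^2\big).\tag{10}
$$

These estimates, Section 4 and Section 5.1 also apply at $r=1$, with $\theta=\gamma=\alpha=0$. The constants in (9), (10), (14), (15) and (19) are locally uniform in $r\in(0,1]$. Throughout, $C<\infty$ and $q<1$ denote constants that may change from line to line.

Since $B\ge T_S$, relations (7) and (8) give $\alpha\le\gamma$. Also $f\ge\lambda p_0\bar G$, because $S>t$ implies $B>t$. Together with $\Lambda(\alpha)\le1$ and (A), this yields

$$
\alpha\le\gamma,\qquad \lambda p_0(M(\alpha)-1)\le\alpha,\qquad \alpha<\eta.\tag{11}
$$

## 4. Full Busy Period

Put $\tau_h\equiv\inf\{t\ge h:W_1(t)=0\}$, so that $\zeta\equiv\tau_0$ is the remaining full BP. The spread of a state is $\operatorname{sp}(w)\equiv\sum_i(w_i-w_1)$. We write $w+y$ for $w$ with $y$ added to each component. In this section, $0<b<\eta-\theta$.

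### 4.1. Residual Work

Number the customers who arrived in $(0,t]$ backwards in time, and let their service times be $S_1,S_2,\dots$. Under FCFS they have all entered service by time $t'\equiv t+W_1(t)$. Let $J$ be the set of those who are unfinished at $t'$, so $|J|\le N-1$. Let $R(t)$ be their total remaining work at $t'$. If $W(0)=w$, then

$$
\operatorname{sp}(W(t))\le\sum_i(w_i-t)^++R(t).\tag{12}
$$

Suppose that $J$ is non-empty and $k=\max J$. Every customer $j<k$ outside $J$ started no earlier than customer $k$ and finished by $t'$. The service received by customer $k$ is therefore at least $1/N$ times their total work. Hence

$$
R(t)\le Y_J\equiv\sum_{j\in J}S_j-\frac1N\sum_{j<k,\ j\notin J}S_j.\tag{13}
$$

For a fixed set $J$ with maximum $k$, independence gives $E^*e^{bY_J}\le Cq^k$. There are at most $k^N$ such sets. The variables $Y_J$ change only at arrival epochs, which are independent of the service times. Summing over $J$ gives

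$$
\sup_{w,t}E_w^*\sup_{t\le u\le t+1}e^{bR(u)}<\infty.\tag{14}
$$

The same bound holds under $P$ for every exponent in $(0,\eta)$.

**Lemma 1.** *There are constants $C_h$, bounded for bounded $h$, such that for all $w$ and $t\ge0$,*

$$
E_w^*\big[e^{bV(\tau_h)};\ t\le\tau_h\le t+1,\ \tau_h\ge w_N\big]\le C_h(1+|w|)(1+t)^{-3/2}.\tag{15}
$$

*Moreover, $E_w^*[e^{bV(\tau_h)};\tau_h\ge w_N]\le C_h$.*

*Proof.* Put $x=|w|+Nh+1$. Since $I(\tau_h)\le Nh$, equation (3) gives $T_x>\tau_h$ and
$$x+X(\tau_h)\le V(\tau_h)+Nh+1.$$
On the event in (15) we have $V(\tau_h)=R(\tau_h)$. We split this event according to the set $J$ at time $\tau_h$.

If $J$ is empty, then $x+X(t)\le N(h+2)$, and (9) and (10) apply directly.

Otherwise, let customer $k=\max J$ arrive at time $a$, and put $u=t+1-a$. Since $V(\tau_h)\le S_1+\dots+S_k$, we have $x+X(a-)\le N(h+1+u)$. Also, fewer than $k$ further customers arrive by time $t$. Let $A_k$ be a sum of $k$ interarrival times. The compensation formula for Poisson arrivals bounds the contribution of $J$ by

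$$
E^*e^{bY_J}\int_0^{t+1}\lambda^*P^*\big(T_x>a,\ x+X(a)\le N(h+1+u)\big)\,P^*(A_k>u-1)\,da.
$$

Apply (9), (10) and the inequality $1+t\le(1+a)(1+u)$. The result is at most $C_hq^kk^5(1+|w|)(1+t)^{-3/2}$, and summation over $J$ proves (15).

For the last assertion, sum the same bounds over integer $t$. By (10), the time integral of its left side is at most $C(1+v)^2$, uniformly in $x$. The contribution of a non-empty $J$ is then at most $C_hq^kk^3$, and that of the empty set is at most $C_h$. ∎

If $\operatorname{sp}(w)\le L$ and $\zeta<w_N$, then $\zeta\in[w_1,w_1+L]$ and $V(\zeta)\le L+R(\zeta)$. Lemma 1 and (14) therefore give

$$
\sup_{\operatorname{sp}(w)\le L}E_w^*e^{bV(\zeta)}<\infty.\tag{16}
$$

### 4.2. Loss of Memory

**Lemma 2.** *Given $L,\epsilon>0$, there is a time $u$ with the following property. If all components of $w$ and $w'$ lie in $[y,y+L]$ for some $y>u$, then the laws of $W(u)$ under $P_w^*$ and $P_{w'}^*$ differ by at most $\epsilon$ in total variation.*

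*Proof.* Let each server draw service times from its own independent sequence. This does not change the law of $W$. No server idles before time $u$, so the scheduled completion epochs of server $i$ are points of a renewal process starting at $w_i$. Each arrival uses the earliest unused point of the $N$ processes. The vector $W(u)+u$ lists the first unused point of each process.

For a spread-out distribution with finite mean, the forward recurrence time converges in total variation [1, §VII.1]. Hence there is a $u_1$, depending only on $L$ and $\epsilon$, such that the two families of renewal processes can be coupled to agree beyond $y+u_1$ with probability at least $1-\epsilon/2$.

Let $n$ and $n'$ be their total numbers of points up to $y+u_1$. These variables are tight, uniformly in $w,w',y$. A Poisson distribution with large mean is close in total variation to each fixed translate of itself. For large $u$ we can therefore couple the arrival counts $A,A'$ in $(0,u]$, conditionally on the renewal processes, so that $A-n=A'-n'\ge0$ with probability at least $1-\epsilon/2$. When both couplings succeed, the states at time $u$ agree. ∎

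For $v_1=0$, let $\Gamma_{v,y}$ be the law of $W(\zeta)$ under $P^*_{v+y}$. By Lemma 2, $\Gamma_{v,y}-\Gamma_{0,y}\to0$ in total variation as $y\to\infty$, uniformly for bounded $v$. The strong Markov property gives

$$
\Gamma_{v,y+y'}=\int\Gamma_{v,y'}(dv')\,\Gamma_{v',y},
$$

and the mixing measures are tight by (16). Thus $\Gamma_{v,y}$ is Cauchy in $y$. It converges in total variation to a probability measure $\Gamma$ that does not depend on $v$, uniformly for bounded $v$.

We also have $\Gamma(\{0\})=0$. Indeed, $W(\zeta)=0$ requires the renewal processes of servers 1 and 2 to share a point. This has probability zero for all but countably many values of $v_2-v_1$.

### 4.3. Local Limit

For a measurable function $\psi(u,v)$ of time and state, put

$$
m_t^w(\psi)\equiv t^{3/2}E_w^*\psi(\zeta-t,W(\zeta)),\qquad \bar\psi(v)\equiv\int\psi(u,v)\,du.
$$

Optional stopping gives

$$
H(w)\equiv|w|-E_w^*V(\zeta)=\lim_{s\to\infty}E_w^*[V(s);\zeta>s]\ge0.
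$$

In fact $H(w)>0$ when $w_1>0$. To see this, note that $H(w)=E_w^*H(W(s))$ for $s<w_1$. A burst of arrivals leads to a state with bounded spread and arbitrarily large workload, and there $H>0$ by (16).

**Lemma 3.** *Suppose that $\psi$ has bounded support in $u$ and $|\psi(u,v)|\le Ce^{b|v|}$. Then, for every $w$,*

$$
m_t^w(\psi)\to c_0H(w)\,\Gamma(\bar\psi)\qquad(t\to\infty).
$$

*Proof.* By (15) with a larger $b$, we may assume that $\psi$ is bounded. Then

$$
\limsup_t|m_t^w(\psi)|\le C(1+|w|),\qquad \sup_t|m_t^w(\psi)|\le C(1+|w|)^{3/2}.\tag{17}
$$

Both bounds follow from (15), using the trivial bound $Ct^{3/2}$ for $t\le w_N+C$. The second justifies the uses of Fatou's lemma below.

We first consider large initial workloads. Write $a\approx a'$ if $\limsup_t|a-a'|=o(|w|)$ as $w_1\to\infty$, uniformly over $\operatorname{sp}(w)\le L$, for each $L$.

*Step 1: changing the initial state.* If $w'$ stays within a bounded distance of $w$, then $m_t^{w'}(\psi)\approx m_t^w(\psi)$. Indeed, couple the two processes at the time $u$ of Lemma 2. By the Markov property and (17), the upper limit of the difference is at most $C\epsilon|w|+C_u$.

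*Step 2: shifting time.* For $0\le a<w_1$,
$$m_t^w(\psi(\cdot-a,\cdot))=E_w^*m_t^{W(a)}(\psi).$$
By Step 1 and (17), this is $\approx m_t^w(\psi)$, uniformly for bounded $a$.

Let $\chi(u)$ be the indicator of $(0,1]$. The function $\psi-\chi\bar\psi$ has zero time integral. Its average over shifts $a\in[0,A]$ therefore vanishes except on two intervals of fixed length, where it is $O(1/A)$. Applying (15) and letting $A\to\infty$ gives

$$
m_t^w(\psi)\approx m_t^w(\chi\bar\psi).\tag{18}
$$

Relation (18) extends to functions with $|\psi(u,v)|\le C(1+|v|)^{3/2}(1+|u|)^{-3/2}$. Deleting the part where $|u|>A$ or $|v|>A$ changes either side, in the upper limit, by at most

$$
C(1+|w|)A^{-1/2}+CE_w^*(1+V(\zeta))^{3/2}.
$$

The first term comes from $\zeta>t/2$, by (15). The second comes from $\zeta\le t/2$, and is bounded by (16).

*Step 3: shifting the level.* Let $\phi$ be a bounded function of the state. Start from $w+y$, and apply the strong Markov property when the smallest component reaches $y$. This gives $m_t^{w+y}(\chi\phi)=m_t^w(\psi_y)$, where

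$$
\psi_y(u,v)=E_{v+y}^*[\chi(u+\zeta)\phi(W(\zeta))],\qquad \bar\psi_y(v)=\Gamma_{v,y}(\phi).
$$

By (17), the extension of (18) applies to $\psi_y$. With Step 1, we obtain $m_t^w(\chi\phi)\approx m_t^w(\chi\bar\psi_y)$ for every $y$. As $y\to\infty$, the bounded functions $\bar\psi_y$ tend to $\Gamma(\phi)$ uniformly on bounded sets. By (15),
$$m_t^w(\chi\phi)\approx\Gamma(\phi)\,m_t^w(\chi).$$

*Step 4: identifying the mass.* Up to time $\zeta$ we have $V=|w|+X$. Hence $t^{3/2}P^*(t<T_{|w|}\le t+1)=m_t^w(\psi')$, where $\psi'(u,v)=E^*\chi(u+T_{|v|})$. This function has time integral 1, and (18) applies to it by (9). Now (8) gives $m_t^w(\chi)\approx c_0|w|$. Altogether,

$$
m_t^w(\psi)\approx c_0|w|\,\Gamma(\bar\psi).
$$

*Step 5: a fixed initial state.* Apply the Markov property at a time $s>w_N$. By (12), (17) and Step 4, for any $\epsilon$ and $L$,

$$
\begin{aligned}
&\limsup_t\big|m_t^w(\psi)-c_0\Gamma(\bar\psi)E_w^*[V(s);\zeta>s]\big|\\
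&\qquad\le\epsilon|w|+C_{\epsilon,L}P_w^*(\zeta>s)+CE_w^*[V(s);\zeta>s,R(s)>L].
\end{aligned}
$$

By (9), $P_w^*(\zeta>s)\le C(1+|w|)s^{-1/2}$.

By (13), the event $R(s)>L$ requires $Y_J>L$ for some $J$. The probability that this happens for a set $J$ reaching back before time $s/2$ is exponentially small in $s$. That case is negligible by the Cauchy–Schwarz inequality.

The remaining event is independent of the history at $s/2$ and has probability at most $Ce^{-bL}$. Write $V(s)=V(s/2)+X(s)-X(s/2)$, and apply the Cauchy–Schwarz inequality to the increment. The contribution is at most

$$
C|w|e^{-bL}+CP_w^*(\zeta>s/2)\sqrt s\,e^{-bL/2}\le C(1+|w|)e^{-bL/2}.
$$

Let $s\to\infty$, and then $\epsilon\to0$ and $L\to\infty$. ∎

By (7) and Lemma 3, for $r<1$ and $w_1>0$ the tail $P_w(\zeta>t)$ is asymptotic to a positive multiple of $t^{-3/2}e^{-\gamma t}$. A pole can therefore arise only through periods with idle servers.

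## 5. Cut-Pole Decomposition

### 5.1. Embedded Chain

By (11), we can fix $\beta$ with $\max(\theta,\alpha)<\beta<\eta$. Put $U(w)\equiv e^{\beta|w|}$. For all $w,h,t$,

$$
E_w[U(W(\tau_h));\,t\le\tau_h\le t+1]\le Ce^{-\beta t}U(w)+C_h(1+|w|)e^{\theta|w|}\frac{e^{-\gamma t}}{(1+t)^{3/2}},\tag{19}
$$

with $C$ independent of $h$. On $\{\tau_h<w_N\}$, (12) gives $V(\tau_h)\le|w|-\tau_h+R(\tau_h)$, and (14) under $P$ yields the first term. On the complement, use (7), the bound $I(\tau_h)\le Nh$, and (15) with $b=\beta-\theta$.

Consider the kernels

$$
K_h^a(w;dt,dv)\equiv e^{at}P_w(B>h,\ \tau_h\in dt,\ W(\tau_h)\in dv).
$$

A hat denotes integration over $t$, and the superscript is omitted when $a=\alpha$. We choose three constants in turn.

First, by (19), choose $h$ so large that $\hat K_hU(w)\le U(w)/4+C_h(1+|w|)e^{\theta|w|}$.

Second, if $w_N<d<h$, then $B>h$ requires an arrival before time $d$. Conditioning on that arrival and using (19) gives $\hat K_hU(w)\le C_hd$. Choose $d$ so small that $C_hd\le1/2$, $\bar G(2d)>0$ and $\Gamma(v_N\ge d)>0$.

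Third, choose $L\ge N(h+d)$ so large that $G((2d,L])>0$ and $\hat K_hU(w)\le U(w)/2$ for $|w|>L$.

Now restrict attention to states with $w_1=0$, and put $\mathcal C\equiv\{w:|w|\le L,\ w_N\ge d\}$. Define $K^a$ to be $K^a_{w_N}$ on $\mathcal C$ and $K^a_h$ elsewhere. Write $h(w)$ for the corresponding value, $w_N$ or $h$. Then

$$
\hat KU\le U/2+C\mathbf 1_{\mathcal C}.\tag{20}
$$

With $\kappa_0^a(w;dt)\equiv e^{at}P_w(B\in dt,\ B\le h(w))$, the strong Markov property gives

$$
e^{at}P_w(B\in dt)=\sum_{n\ge0}(K^a)^{*n}*\kappa_0^a(w;dt).
$$

Here convolution adds the times and composes the state transitions.

### 5.2. Regeneration

We split the kernel in the manner of Nummelin [18]. Starting from $w\in\mathcal C$, consider the event that exactly one customer arrives in $(0,w_N]$, during the last $d$ time units, with service time in $(2d,L]$. Its probability is $\lambda d\,G((2d,L])e^{-\lambda w_N}$, which is at least some $\epsilon_0>0$ on $\mathcal C$.

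On this event the new customer starts service at once and is alone at time $w_N$. The step ends then, in a state whose law $\nu_1$ does not depend on $w$ and is carried by $\mathcal C$. Hence

$$
K^a=K'^a+\kappa_1^a\otimes\nu_1,
$$

where $K'^a\ge0$. The measure $\kappa_1^a(w;\cdot)$ is concentrated at $w_N$, has mass at least $\epsilon_0$ on $\mathcal C$, and vanishes for $w\notin\mathcal C$.

We claim that there is a function $\tilde U$ with

$$
U\le\tilde U\le CU,\qquad \hat K'\tilde U\le q\tilde U.\tag{21}
$$

Take $a\in[0,\alpha)$, or $a=0$ if $\alpha=0$. The function $g(w)=E_we^{aB}$ is increasing in $w$. The law $\nu_1$ is stochastically smaller than the initial law conditioned on $S\in(2d,L]$, so $\nu_1(g)<\infty$.

From $\nu_1$, a burst of arrivals raises every component above $L$ before the system empties, with some probability $\epsilon_1>0$. Thus $\nu_1(g)\ge\epsilon_1\sup_{\mathcal C}g$. Iterating the inequality $g\ge\hat K'^ag+\epsilon_0\nu_1(g)\mathbf 1_{\mathcal C}$ gives

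$$
\sum_n(\hat K'^a)^n\mathbf 1_{\mathcal C}\le(\epsilon_0\epsilon_1)^{-1}\quad\text{on }\mathcal C.
$$

By monotone convergence this also holds at $a=\alpha$.

By (20), the paths from $w$ up to their first entrance into $\mathcal C$ have total weight at most $U(w)$. Hence $\sum_n\hat K'^n\mathbf 1_{\mathcal C}\le CU$ everywhere. Applying $\hat K'^n$ to (20) and summing now gives $\tilde U\equiv\sum_n\hat K'^nU\le CU$. Since $\hat K'\tilde U=\tilde U-U$, the claim follows.

Let $\nu_0$ be the law of $(0,\dots,0,S)$, and note that $\nu_0(U)=M(\beta)<\infty$. By (21), the four measures

$$
Q_{ij}\equiv\sum_{n\ge0}\nu_iK'^{*n}*\kappa_j,\qquad i,j\in\{0,1\},
$$

are finite. Their $n=0$ terms show that they are non-zero and that $Q_{11}$ is non-arithmetic. Decomposition at the regenerations gives

$$
e^{\alpha t}P(B\in dt)=\Big[Q_{00}+Q_{01}*\sum_{k\ge0}Q_{11}^{*k}*Q_{10}\Big](dt).\tag{22}
$$

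The same decomposition holds with any $a$ in place of $\alpha$. Finiteness of $Ee^{aB}$ for $a<\alpha$ and for $a=0$ shows that the total mass $|Q_{11}|$ is at most 1.

Suppose that $\alpha>0$ and that (22) assigns mass asymptotic to $c\Delta t^{-\ell}$ to $(t,t+\Delta]$, for every $\Delta>0$. Integration against $e^{-\alpha t}$ then gives $\bar F(t)\sim(c/\alpha)t^{-\ell}e^{-\alpha t}$. It therefore suffices to find these local asymptotics.

### 5.3. Pole Contribution

Suppose that $\alpha<\gamma$. By (19), $\hat K'^a\to\hat K'$ as $a\downarrow\alpha$, in the operator norm on functions bounded by multiples of $U$. Thus (21) persists for some $a>\alpha$, and each $Q_{ij}$ has a finite exponential moment.

If $|Q_{11}|<1$, then (22) would give $Ee^{aB}<\infty$ for some $a>\alpha$, which is impossible. Hence $|Q_{11}|=1$. The measure (22) is then infinite, so $\alpha>0$. Blackwell's renewal theorem gives $\bar F(t)\sim Ce^{-\alpha t}$ with $C>0$.

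To identify $C$, let $a\uparrow\alpha$ in the transform of (5). This gives $1-\Lambda(a)\sim(\alpha-a)/(\lambda C)$. Therefore $\Lambda(\alpha)=1$ and $C^{-1}=\lambda\int_0^\infty te^{\alpha t}f(t)\,dt$.

### 5.4. Cut Contribution

Suppose now that $\alpha=\gamma$. For a non-negative kernel $A(w;dt,dv)$, put

$$
a(t)\equiv\sup_w\frac1{U(w)}\int A(w;[t,t+1],dv)\,U(v),\qquad \|A\|\equiv\sup_{t\ge0}(1+t)^{3/2}a(t),\qquad [A]\equiv\sum_{k\ge0}a(k).
$$

Call $A$ *regular* if $\|A\|<\infty$ and there is a kernel $A_\infty$ such that

$$
t^{3/2}\int A(w;du,dv)\,\psi(u-t,v)\to A_\infty\bar\psi(w)
$$

for every $w$ and every $\psi$ with bounded support in $u$ and $|\psi|\le U$.

The next lemma is a kernel version of a result of Chover, Ney and Wainger [8]. Its norm estimate uses a device of Brandenburg [6].

**Lemma 4.** *If $A$ and $A'$ are regular, then $A*A'$ is regular, with limit $A_\infty\hat A'+\hat AA'_\infty$. If also $\hat A^nU\le Cq^nU$, then $\sum_{n\ge1}A^{*n}$ is regular, with limit $\mathcal GA_\infty\mathcal G$, where $\mathcal G\equiv\sum_{n\ge0}\hat A^n$.*

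*Proof.* Dividing time into unit intervals gives

$$
\|A*A'\|\le C\big(\|A\|[A']+[A]\|A'\|\big).
$$

For the limit, split according to whether the first duration is at most $t/2$. That part tends to $\hat AA'_\infty\bar\psi$ by dominated convergence. In the other part, $A$ is tested against the function
$$(s,v)\mapsto\int A'(v;du,dv')\,\psi(s+u,v'),$$
which is at most $CU(v)(1+|s|)^{-3/2}$ in absolute value. Truncating at $|s|=s_0$ causes an error $O(s_0^{-1/2})$, so this part tends to $A_\infty\hat A'\bar\psi$.

Put $c_n=\|A^{*n}\|$. Since $c_{n+m}\le Cc_nc_m$, the finite limit $\sigma=\lim c_n^{1/n}$ exists. Moreover,

$$
[A^{*n}]\le\sum_k\min\big(Cq^n,\ c_n(1+k)^{-3/2}\big)\le Cq^{n/4}c_n^{3/4}.
$$

Thus $c_{2n}\le Cq^{n/4}c_n^{7/4}$, which implies $\sigma\le q$. Hence $\sum c_n<\infty$, and the limits may be summed over $n$. ∎

The kernel $K'$ is regular. Its norm is finite by (19). For the limit, apply the Markov property at time $h(w)$, then (7) and Lemma 3. Domination is supplied by (19) with $h=0$. The result is

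$$
K'_\infty(w;dv)=c_0e^{\gamma h(w)}E_w\big[e^{\theta V(h(w))}H(W(h(w)));\,B>h(w)\big]\,e^{-\theta|v|}\Gamma(dv).
$$

The expectation is positive for $w\in\mathcal C$.

The kernels $\kappa_j$ are bounded and have bounded time support. By (21) and Lemma 4, each $Q_{ij}$ is therefore regular as a kernel on a one-point space. In particular, $t^{3/2}Q_{ij}((t,t+\Delta])\to c_{ij}\Delta$ for some $c_{ij}\ge0$.

We have $c_{11}>0$. Indeed, $\Gamma$ charges $\{v_N\ge d\}$. From any such state, steps without arrivals lead into $\mathcal C$, because $L\ge N(h+d)$.

If $|Q_{11}|<1$, apply Lemma 4 to (22). The mass of $(t,t+\Delta]$ is asymptotic to a positive multiple of $\Delta t^{-3/2}$.

If $|Q_{11}|=1$, we use the strong renewal theorem [7, Theorem 1.5]. For a non-arithmetic probability measure on $[0,\infty)$ with tail asymptotic to $ct^{-1/2}$, it states that the renewal measure of $(t,t+\Delta]$ is asymptotic to $\Delta/(\pi c\sqrt t)$. Here $c=2c_{11}$. Convolution with $Q_{01}*Q_{10}$ multiplies this by $|Q_{01}||Q_{10}|$, since durations above $t/2$ in that factor contribute only $O(1/t)$. The term $Q_{00}$ is negligible.

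Finally, Section 3.1 shows that $\alpha<\gamma$ exactly when $\Lambda(\gamma)>1$. When $\alpha=\gamma$, the conditions $|Q_{11}|<1$, $Ee^{\gamma B}<\infty$ and $\Lambda(\gamma)<1$ are equivalent. We have proved the main result.

**Theorem 1.** *Let $N\ge2$ and $r<1$, and let $G$ satisfy (A). Define $f$ by (4) and $\gamma$ by (6), and put $\Lambda(a)=\int_0^\infty e^{at}f(t)\,dt$.*

1. *(Pole.) If $\Lambda(\gamma)\in(1,\infty]$, then $\Lambda(\alpha)=1$ for a unique $\alpha\in(0,\gamma)$, and*
$$\bar F(t)\sim\frac{e^{-\alpha t}}{\lambda\int_0^\infty ue^{\alpha u}f(u)\,du}.$$
2. *(Threshold.) If $\Lambda(\gamma)=1$, then $\bar F(t)\sim Ct^{-1/2}e^{-\gamma t}$.*
3. *(Cut.) If $\Lambda(\gamma)<1$, then $\bar F(t)\sim Ct^{-3/2}e^{-\gamma t}$.*

*In each case the prefactor is positive and finite.*

### 5.5. Convergence to Stationarity

In the cut case, put $g(t)=\lambda e^{\gamma t}\bar F(t)\sim ct^{-3/2}$ and $k(t)=e^{\gamma t}f(t)\le g(t)$. By (5), $g=k+k*g$.

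Let $\phi$ be any weak limit point of the functions $u\mapsto t^{3/2}k(t+u)$, so that $0\le\phi\le c$. Splitting the convolution at $t/2$ gives $\phi+g*\phi=c(1-\Lambda(\gamma))$. Since $(\delta_0-k)*(\delta_0+g)=\delta_0$, it follows that $\phi=c(1-\Lambda(\gamma))^2$. This determines the asymptotics of $p(t)-p_0=\int_t^\infty f$.

The difference $p(t)-p_0$ is a lower bound for the total variation distance of $W^0(t)$ from stationarity. For an upper bound, note that $W^0$ merges with a stationary copy when that copy empties. The distance is thus at most $\lambda p_0\int_t^\infty\bar F$.

**Corollary.** *In the cut case of Theorem 1,*

$$
p(t)-p_0\sim\lambda\gamma^{-1}(1-\Lambda(\gamma))^2\,\bar F(t),
$$

*and the total variation distance of the initially empty system from stationarity has exact order $t^{-3/2}e^{-\gamma t}$.*

## 6. Critical Traffic Intensities

We now fix $N$ and $G$ and vary $r$. Call $r$ *critical* if the threshold case holds. Both $\gamma$ and $f(t)$, for each $t$, are continuous in $r$. By Fatou's lemma, the set of $r$ in the pole case is open.

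### 6.1. Boundary Case: $r\to0$

Suppose that $\alpha=\gamma$ along a sequence $\lambda\to0$. By (6), $\gamma\to N\eta$. This contradicts (11) if $\eta<\infty$.

If $\eta=\infty$, then $\gamma\to\infty$. Since $p_0\ge1-\rho$, (11) eventually gives $\lambda M(\gamma)\le2\gamma$. The bound $M(3\gamma/4)\le M(\gamma)^{3/4}$ then gives $\lambda M(3\gamma/4)=o(\gamma)$. Taking $x=3\gamma/4$ in (6) yields $\gamma\ge3N\gamma/4-o(\gamma)$, again a contradiction. The pole case therefore holds for all small $r$.

### 6.2. Boundary Case: $r\to1^-$

Let $r_0$ be either 1 or a value in the cut case. At $r_0$, the function
$$\sum_n\hat K^n\hat\kappa_0(w)=E_w[e^{\gamma B};B<\infty]$$
is bounded on $\mathcal C$. This is trivial for $r_0=1$. Otherwise it follows from the bound on $\sup_{\mathcal C}g$ in Section 5.2, with $a=\gamma$.

Since $\hat\kappa_0\ge e^{-\lambda L}$ on $\mathcal C$, the sum $\sum_n\hat K^n\mathbf 1_{\mathcal C}$ is bounded there. The proof of (21) now gives $\hat K\tilde U\le q\tilde U$ for the whole kernel, with a new $\tilde U$ comparable to $U$. In particular, $B$ is finite almost surely at $r=1$.

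Keep $\beta,h,d,L$ fixed and vary $r\le1$. We claim that $\hat K^{\gamma(r)}$ is continuous at $r_0$ in operator norm. By (19), steps longer than $A$ contribute $O(A^{-1/2})$, uniformly near $r_0$. For shorter steps, $U(W(\tau_{h(w)}))/U(w)\le e^{\beta(X(A)+NA)}$. This bound has a finite moment of some order above one, since $\beta<\eta$. The likelihood ratio of the arrivals in $[0,A]$ tends to 1 in every $L^p$ with $p<\infty$. Hölder's inequality proves the claim.

The contraction therefore persists near $r_0$, and gives $Ee^{\gamma B}<\infty$ there. The set of $r$ in the cut case is thus open, and it contains all $r<1$ close to 1. Since $(0,1)$ is connected, a critical intensity exists.

### 6.3. Gamma Service Times

Let $E^*$ refer to a system started by one customer with the tilted service distribution. By (7), for $\delta\ge0$,

$$
Ee^{\gamma B-\delta I(B)}=M(\theta)\,E^*e^{(\theta-\delta)I(B)}.\tag{23}
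$$

At a critical intensity this is finite for every $\delta>0$. Indeed, a regeneration step from $w$ contains at least $w_N-d$ units of idle time. Multiplying $\kappa_1$ by $e^{-\delta(w_N-d)}$ makes $|Q_{11}|<1$ in (22).

Now let $G$ be gamma with shape $k$ and rate $\mu$. The tilted distribution is gamma with rate $\mu-\theta$. The tilted queue is therefore a rescaled copy of the original queue at $r=1$. Let $I_1$ denote $I(B)$ in that queue, and let $z_c$ be the abscissa of convergence of its MGF. Then

$$
Ee^{\gamma B}=M(\theta)Ee^{zI_1},\qquad z\equiv\frac{\theta\mu}{\mu-\theta},\qquad r=(1+z/\mu)^{-(k+1)}.
$$

The cut case holds for $z<z_c$. For $z>z_c$, (23) is infinite for small $\delta>0$, which excludes both the cut and threshold cases. The only critical intensity is thus at $z=z_c$.

As a check, take exponential service. For $N=2$, $I_1$ is exponential with rate $\mu$, so $r_c=1/4$. (The entry $1/2$ tabulated in [25] is $\sqrt{r_c}$.) For $N=3$, idle time accrues only with one or two customers present, and $z_c$ is the smaller root of $(4\mu-2z)(2\mu-z)=6\mu^2$. This gives $r_c=(3-\sqrt3)^{-2}\simeq0.6220$, in agreement with [25].

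### 6.4. Two Customer Classes

Let $N=3$. Let $S$ be exponential with rate 1 with probability $1-\epsilon$, and exponential with rate $\eta=0.22$ otherwise. Put $z=1-\eta=0.78$ and take $\lambda\in\{1.6,1.7\}$.

Since $\lambda/z^2<3$, equation (6) shows that $\eta-\theta$ has order $\sqrt\epsilon$ as $\epsilon\to0$. Hence $\lambda^*\to\lambda/z$ and $\gamma\to\eta(3-\lambda/z)$. Under $P^*$, both the proportion and the service rate of slow customers tend to zero.

*The case $\lambda=1.7$.* Here $\gamma\to0.1805\ldots$. By monotonicity, $B$ dominates the BP of the M/M/3 queue with unit service rate. Suppose that the latter had a finite MGF at $0.18$. The MGFs $\phi_n$ of its descent times from $n$ to $n-1$ customers would satisfy

$$
(1.52+n-1.7\phi_{n+1})\phi_n=n\quad(n=1,2,3),\qquad \phi_4=\phi_3.
$$

These equations give $\phi_3>1.278$ and then $\phi_2>1.484$. But then $2.52-1.7\phi_2<0$, which is impossible. So $\alpha\le0.18<\gamma$ for small $\epsilon$, and the pole case holds.

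*The case $\lambda=1.6$.* Describe the tilted queue by the number $n$ of customers present and the number $j$ of slow customers in service, drawing types on entry to service. Let $\mathcal L_\epsilon$ be its generator plus multiplication by $\theta(3-n)^+$. With $a=1.6/z\in(2,3)$, the coefficients converge uniformly to those of

$$
\mathcal Lg(n,j)=a[g(n+1,j)-g(n,j)]+z(\min(n,3)-j)[g(n-1,j)-g(n,j)]+\eta(3-n)^+g(n,j).
$$

Direct calculation gives $\mathcal Lz^n=\eta(3-j-a)z^n$. This is negative for $j\ge1$ and positive for $j=0$. Define

$$
g(n,j)=1+Az^n\quad(j\ge1),\qquad g(n,0)=g_n-0.0005\,z^n,
$$

where $g_0=0.001$, $g_1=0.8585$ and $g_n=1$ for $n\ge2$. At $j=0$, the operator $\mathcal L$ sends the sequence $(g_n)$ to $-0.00085\ldots$ at $n=1$, to $-0.00074$ at $n=2$, and to zero for $n\ge3$. For large $A$ there is therefore a $c>0$ with $\mathcal Lg\le-cz^n$ at every non-empty state.

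Since $g-1=O(z^n)$, we have $(\mathcal L_\epsilon-\mathcal L)g=o(1)z^n$ uniformly. For small $\epsilon$, the process $e^{\theta I}g(n,j)$ stopped at $B$ is thus a supermartingale. The function $g$ is bounded above and away from zero, so (23) is finite at $\delta=0$. The cut case holds.

As the load increases, this queue therefore passes from pole to cut, back to pole, and then to cut again. Since both cases occupy open sets, each change requires a critical intensity. We have established the following.

**Theorem 2.** *Let $N\ge2$ and let $G$ satisfy (A).*

1. *The pole and cut cases each hold on an open set of intensities. The pole case holds for all sufficiently small $r$, the cut case holds for all $r<1$ sufficiently close to 1, and at least one critical intensity exists.*
2. *If $G$ is gamma with shape $k$ and rate $\mu$, the critical intensity is unique and equals $(1+z_c/\mu)^{-(k+1)}$, with $z_c$ as in Section 6.3.*
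3. *For $N=3$ and the two-class distribution above, with $\epsilon>0$ sufficiently small, there are at least three critical intensities.*

## 7. Regularly Varying Service Times

We now drop (A) and suppose that $\bar G$ is regularly varying with index below $-1$. Of the preceding results we use only (3)–(5). Standard facts on regular variation are taken from [5]. Put $\delta\equiv N-\rho$ and $c\equiv\min(1,\delta)$.

Start $W$ with one customer of size $x$. The difference $V-|W^0|$ starts at $x$ and never increases. It decreases at rate at least one whenever $W^0$ is empty and $W$ is not. Let

$$
D_t\equiv\int_t^\infty\mathbf 1\{B>u,\ W^0(u)=0\}\,du.
$$

It follows that $D_t\le\min(x,V(t))$.

We first show that $B/x\to1/c$ in probability as $x\to\infty$. The lower bound follows from $B\ge\max(x,T_x)$.

For the upper bound, put $t_0=(1+\epsilon)x/c$. Let $\sigma$ be the supremum of the times up to $t_0$ at which a server is idle. At most $N$ customers are present at $\sigma$, and the largest service time arriving by $t_0$ is $o(x)$ in probability. By (3) and the law of large numbers,

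$$
V(t_0)\le(x-\sigma)^+-\delta(t_0-\sigma)+o(x).
$$

The first two terms form a convex function of $\sigma$ that is non-positive at $0$ and $t_0$. Hence $D_{t_0}\le V(t_0)=o(x)$. On the other hand, $W^0$ is empty for $p_0\epsilon x+o(x)$ time units during $[t_0,t_0+\epsilon x]$. So $B\le t_0+\epsilon x$ with probability tending to one.

The law of large numbers for the empty time of $W^0$, together with $D_t\le x$, now gives

$$
E[D_t\mid S=x]=p_0(x/c-t)^++o(x),\quad\text{uniformly in }t.
$$

Define

$$
g(t)\equiv\int_t^\infty f=\lambda ED_t,\qquad Z(t)\equiv\lambda\int_t^\infty\bar F,\qquad y(t)\equiv\int_t^\infty\bar G(cu)\,du.
$$

Fix $\epsilon<c$. Karamata's theorem gives $E[S;S>\epsilon t]=O(y(t))$, so $E[D_t;S>\epsilon t]\sim p_0y(t)$. For the smaller customers,
$$\lambda E[D_t;S\le\epsilon t]\le\lambda\epsilon t\bar F(t)\le2\epsilon Z(t/2).$$
Consequently,

$$
|g(t)-\lambda p_0y(t)|\le o(y(t))+2\epsilon Z(t/2).\tag{24}
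$$

The density $f$ has mass $1-p_0$, so (5) gives $Z(t)\le\sum_nn(1-p_0)^{n-1}g(t/n)$. Put $A(T)=\sup_{t\le T}g(t)/y(t)$. The ratio $y(t/n)/y(t)$ is bounded by a polynomial in $n$, uniformly in $t$. Hence $Z(t/2)\le CA(T)y(t)$ for $t\le T$, with $C$ independent of $T$ and $\epsilon$.

By (24), $A(T)\le C_\epsilon+2C\epsilon A(T)$. Taking $\epsilon$ small shows that $A(T)$ is bounded. Letting $\epsilon\to0$ in (24) then gives $g\sim\lambda p_0y$.

Thus $g$ is regularly varying, and the tail integral of $f^{*n}$ is asymptotic to $n(1-p_0)^{n-1}g$. The preceding bound permits summation over $n$, which gives $Z\sim g/p_0^2\sim\lambda y/p_0$. The monotone density theorem completes the proof of (2).

**Theorem 3.** *Let $N\ge2$ and $\rho<N$, and let $\bar G$ be regularly varying with index below $-1$. Then*

$$
\bar F(t)\sim p_0^{-1}\,\bar G\big(\min(1,N-\rho)\,t\big).
$$

For $\rho\le N-1$, a long customer keeps the system occupied for about the length of its own service. For $\rho>N-1$, it also leaves a backlog of comparable size. The same boundary appears in the stationary results of [2].

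## 8. Conclusions

The cut and pole that govern the M/M/$N$ partial BP at large times persist for every service distribution satisfying (A). The cut is that of a single fast server, and $\Lambda(\gamma)$ determines whether a pole precedes it. Uniqueness of the critical intensity is more fragile. It holds for gamma service times but can fail with two exponential classes.

The prefactors in the cut and threshold cases are shown to be positive and finite, but are not evaluated in closed form. The theorems do not cover deterministic service times, light tails whose MGF is finite at its abscissa, or heavy tails of lognormal or Weibull type.

## Appendix. First-Passage Estimates

Under $P^*$, the process $X$ is a centred Lévy process without negative jumps, with variance $\lambda M''(\theta)$ per unit time. Kendall's identity [3, Corollary VII.3] states that

$$
P^*(T_y\in dt)\,dy=\frac yt\,P^*(-X(t)\in dy)\,dt.
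$$

Stone's local limit theorem [21] gives $\sqrt t\,P^*(X(t)\in A)\to c_0|A|$ for each bounded interval $A$. The Berry–Esseen inequality gives $P^*(X(t)\in A)\le Ct^{-1/2}$ for all unit intervals $A$ and $t\ge1$, locally uniformly in $r$.

Let $x\le y\le x+\epsilon$. If no customer arrives during the $\epsilon$ time units after $T_x$, then $T_y-T_x\le\epsilon$. Hence

$$
P^*(t<T_y\le t+\Delta+\epsilon)\ge e^{-\lambda^*\epsilon}P^*(t<T_x\le t+\Delta).
$$

Average over $y$ and apply Kendall's identity. The choice $\epsilon=1$ gives (9), and letting $\epsilon\to0$ gives the upper bound in (8). Averaging the same inequality over $x\in[y-\epsilon,y]$ gives the lower bound.

Finally, $P^*(T_v\le(1+v)^2)$ is bounded away from zero, uniformly in $v\ge0$. For large $v$ this follows from the Berry–Esseen inequality. For bounded $v$ it follows by requiring that no customer arrive before time $v/N$. The Markov property at time $t$ now gives (10).
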